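# Sharp Worst Case Convergence Rates of the ICP Algorithm for Polyhedral Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how slowly the iterative closest point (ICP) algorithm can converge when finitely many non-collinear points are rigidly registered to a polyhedral model in $\mathbb R^3$. After $k$ iterations, the objective function is always within $O(k^{-10/9})$ of its limit. The position error is $O(k^{-1/18})$ if the alignment steps stay nondegenerate, as they do on approach to a strict local minimizer. If the residual tends to zero, the bounds improve to $O(k^{-8/7})$ and $O(k^{-1/14})$, without further assumptions. All four exponents are optimal. The zero residual rates occur for six points on a parallelepiped. The general rates occur for a model of 42 triangles, at a unique global minimizer with arbitrarily small root mean square residual. In both examples, almost every nearby initial position is slow. The main step is to show that the optimal exponent in the Łojasiewicz gradient inequality for quartic polynomials in three variables is $19/20$, and $15/16$ for sums of squares at a real zero.

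**Keywords:** rigid registration, ICP algorithm, convergence analysis, lower bounds, Łojasiewicz inequality, quartic surfaces

## 1. Introduction

The ICP algorithm of Besl and McKay (1992) aligns a point cloud with a model by alternately computing closest points and an optimal rigid motion. Pottmann et al. (2006) interpreted this as a double projection. For a zero residual problem they obtained linear convergence with constant $\cos^2\phi$, where $\phi$ is the angle under which the minimizer is approached. In the tangential case $\phi=0$ their analysis shows that convergence is slower than linear, but it gives no rate.

We ask how far this analysis can be extended for triangle meshes and other polyhedral models. It turns out that there is a slowest possible rate. Its exponent does not depend on the number of faces or data points, and it can be found exactly.

*Previous Work.* Configurations which slide to first order have been studied by Gelfand et al. (2003). Zhang et al. (2022) treat ICP as a majorization scheme. The lower bounds of Ezra et al. (2008) and Arthur and Vassilvitskii (2009) count iterations for finite model sets, where the algorithm terminates.

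It is well known that a gradient inequality $|f|^\theta\le C\|\nabla f\|$ yields rates for descent methods and alternating projections (Attouch and Bolte, 2009; Noll and Rondepierre, 2016). Ochiai et al. (2021) obtain exact rates for certain convex sets which touch a linear subspace. The difficulty in our setting is the value of $\theta$. It is $3/4$ for quadratic functions on a sphere (Gao et al., 2016), and Chen et al. (2026) extend this to piecewise linear-quadratic functions. Registration leads to quadratic functions on $SO(3)$, and thus to quartics in three variables. For these, D'Acunto and Kurdyka (2005) give $\theta=323/324$, and Gwoździewicz (1999) gives $27/28$ at an isolated real zero. The corresponding position rates would be $k^{-1/322}$ and $k^{-1/26}$.

We use several classical ideas. Łojasiewicz exponents are studied through polar curves and normalized blow-ups, following Teissier (1977) and Lejeune-Jalabert and Teissier (2008). Singularities of quartics are bounded by the topology of K3 surfaces. The quartic with an $A_{19}$ singularity behind our slowest example is due to Kato and Naruki (1982).

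*Contributions and Outline of the Present Paper.* We prove that the worst case rates for polyhedral models and non-collinear data are as follows.

| Limit of the residual | Error in the objective | Error in the position |
|---|---|---|
| zero | $k^{-8/7}$ | $k^{-1/14}$ |
| arbitrary | $k^{-10/9}$ | $k^{-1/18}$ (regular runs) |

The constants in the upper bounds may depend on the instance and the run. Regularity means that the optimal rotation in the alignment step does not become ambiguous.

Section 2 collects the tools, and Section 3 formulates the problem. Section 4 proves the gradient inequality for all quartics in three variables, including those with non-isolated singularities. The upper bounds follow in Section 5 (Proposition 3). Section 6 constructs matching examples (Propositions 5 and 6).

## 2. Rotations and the Local Geometry of Analytic Functions

*Parameterization of Rotations.* The entries of $R\in SO(3)$ are quadratic forms in its unit quaternion $\mathbf q=(w,x,y,z)$. Conversely, each quadratic form in $\mathbf q$ is an affine function of $R$. For instance, $2(x^2+y^2)=1-R_{33}$. Scaling $\mathbf q$ to $(1,\mathbf v)$ gives the chart

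$$R(\mathbf v)\mathbf u=\mathbf u+\frac{2}{1+\|\mathbf v\|^2}\big(\mathbf v\times\mathbf u+\mathbf v\times(\mathbf v\times\mathbf u)\big).\tag{1}$$

*The Gradient Inequality.* An analytic function $f$ has *property $\mathrm L(M)$* at $p$ if

$$|f-f(p)|^{1-1/M}\le C\|\nabla f\|\quad\text{near }p .$$

This does not depend on the coordinates. If $f(p)=0$ and $u(p)\ne0$, the property passes to $uf$, because $\nabla(uf)=u\nabla f+f\nabla u$ and $f=o(\|\nabla f\|)$.

*The Splitting Lemma.* Suppose that $\partial_\xi f(\xi,\zeta)$ vanishes at the origin and that the Hessian with respect to $\xi$ is nonsingular there. Over $\mathbb C$, a change of $\xi$ depending on $\zeta$ gives $f=\sum\xi_i^2+h(\zeta)$, where $h$ is the value of $f$ on $\{\partial_\xi f=0\}$. The same holds over $\mathbb R$ if this Hessian is positive definite, and then $h=\min_\xi f$ locally.

We write $\asymp$ for equality up to bounded positive factors. For even $m\ge4$, a real analytic function has a *minimum of order $m$* if, in some analytic coordinates $(\xi,\zeta)$ with scalar $\zeta$,

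$$f-f(0)\asymp\|\xi\|^2+\zeta^m .\tag{2}$$

By the splitting lemma, the coordinates can then be chosen to give equality. The complex singularity $\xi_1^2+\xi_2^2+\zeta^m$ is called $A_{m-1}$; its Milnor number is $m-1$.

*Bézout's Inequality.* The degrees of the irreducible components of a set of polynomial equations add up to at most the product of the degrees of the equations. For $n$ equations in $n$ unknowns, this product also bounds the number of isolated solutions, counted with multiplicity (Fulton, 1998).

## 3. Problem Formulation

The model $\Phi\subset\mathbb R^3$ is *polyhedral*: it is a finite union of compact convex polygons, segments and points. The data points $\mathbf x_1,\dots,\mathbf x_N$ are not collinear, and their barycenter is the origin. For a rigid motion $\alpha=(R,\mathbf t)$ we set

$$F(\alpha)=\sum_i d^2(\alpha(\mathbf x_i),\Phi).$$

As in Pottmann et al. (2006), positions are compared by $\|\alpha-\beta\|^2=\sum_i\|\alpha(\mathbf x_i)-\beta(\mathbf x_i)\|^2$. This is equivalent to the usual distance on $SO(3)\times\mathbb R^3$.

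Given $\alpha_k$, ICP selects points $\mathbf y_i\in\Phi$ closest to $\alpha_k(\mathbf x_i)$. It then takes as $\alpha_{k+1}$ a global minimizer of

$$G_k(\alpha)=\sum_i\|\alpha(\mathbf x_i)-\mathbf y_i\|^2 .$$

Ties may be broken arbitrarily. Since $G_k\ge F$, with equality at $\alpha_k$, the values $F_k=F(\alpha_k)$ decrease to a limit $F_\infty$.

With $\bar{\mathbf y}$ as barycenter of the $\mathbf y_i$, one has (Horn, 1987)

$$G_k=\text{const}+N\|\mathbf t-\bar{\mathbf y}\|^2-2\,\mathbf q^TH_k\mathbf q ,\tag{3}$$

where the symmetric $4\times4$ matrix $H_k$ depends linearly on the $\mathbf y_i$. We call a run *regular* if the gap between the two largest eigenvalues of $H_k$ is bounded away from zero for large $k$. Some such condition is needed for the convergence of positions: if $\Phi$ is a single point, every rotation is optimal in every step.

Suppose that a run is not regular. Along a subsequence, $\alpha_k\to\alpha^*$ and $G_k\to G$, where the matrix of $G$ has a multiple largest eigenvalue. Since $G_k(\alpha_k)-\min G_k\le F_k-F_{k+1}\to0$, the position $\alpha^*$ minimizes $G$. By (3), it lies on a circle of minimizers of $G$. On this circle $F\le G=F(\alpha^*)=F_\infty$, so $\alpha^*$ is not a strict local minimizer of $F$. Moreover $F_\infty>0$, because $G$ has at most one zero for non-collinear data. This proves the following.

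**Proposition 1.** *A run is regular if $F_\infty=0$, or if it converges to a strict local minimizer of $F$.*

## 4. The Gradient Inequality for Quartics in Three Variables

Let $f\in\mathbb C[x,y,z]$ be nonconstant, of degree at most four, with $f(0)=0$. We prove $\mathrm L(20)$ at the origin, and $\mathrm L(16)$ if $f$ is a sum of squares of real polynomials.

### 4.1. Reduction to a Smooth Arc

Let $Z$ be the normalization of the closure of the graph of $[\nabla f]$ in $\mathbb C^3\times\mathbb P^2$. The projection $\pi:Z\to\mathbb C^3$ is proper, and it is an isomorphism over $\{\nabla f\neq0\}$. Locally on $Z$ we have $\nabla f\circ\pi=g\,\omega$, with a holomorphic function $g$ and a nowhere vanishing vector $\omega$.

Assume that $\mathrm L(M)$ fails. Then $(f\circ\pi)^{M-1}/g^M$ is unbounded near the compact set $\pi^{-1}(0)$. By normality, it has a pole along an irreducible divisor $E$ which meets this set. The orders $a$ of $f\circ\pi$ and $b$ of $g$ along $E$ satisfy $(M-1)a<Mb$.

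In particular $b\ge1$, so $\nabla f$ vanishes on the irreducible set $\pi(E)$. This set contains $0$. Hence $f$ vanishes on it, and $a\ge1$. Differentiation across $E$ gives $a-1\ge b$, and therefore

$$M<\frac{a}{a-b}=1+\frac b{a-b}.\tag{4}$$

Take a general point $p\in E$. There, $Z$ and $E$ are smooth, no other zero divisor of $f\circ\pi$ or $g$ passes through $p$, and the finite map $E\to\mathbb C^3\times\mathbb P^2$ is an immersion. Choose linear coordinates with $\omega(p)=(0,0,1)$. Two of the functions

$$x,\quad y,\quad z,\quad f_x/f_z,\quad f_y/f_z$$

are local coordinates on $E$. If $\pi(E)$ is not a point, one of the two can be taken among $x,y,z$.

Fixing these two functions at their values at $p$ defines a curve transversal to $E$. Let $\gamma(s)$ be its image under $\pi$. For small $s\ne0$, the arc $\gamma$ is injective and is locally the solution set of two equations of degree at most three. Since $f_z$ has order $b$ along $\gamma$, adding the equation $f_z=\varepsilon$ gives $b$ isolated solutions for small $\varepsilon\ne0$. Thus $b\le27$. If $\pi(E)$ is not a point, one equation is linear, so $b\le9$ and (4) gives $M<10$.

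If $f$ depends on two variables only, $E$ is invariant under translation in the third, and $\pi(E)$ is never a point. So $\mathrm L(10)$ holds in this case. We record the consequence for a plane polynomial $B$ of degree at most four, along any arc through one of its zeros:

$$\operatorname{ord}\nabla B\le\tfrac9{10}\operatorname{ord}B .\tag{5}$$

Now let $M\ge16$. Then $\pi(E)=\{0\}$, and $\gamma$ is given by $f_x=f_y=0$. From (4) and $b\le27$ we get $a-b=1$. The identity $(f\circ\gamma)'=f_z\,z'$ shows that $z'(0)\neq0$, so we can use $z$ as parameter. Subtracting multiples of $z$ from $x$ and $y$, we arrive at

$$\begin{gathered}\gamma(s)=(x(s),y(s),s),\qquad x(s),\,y(s)=O(s^2),\\ f_x=f_y=0\ \text{ on }\gamma,\qquad M<m:=\operatorname{ord}f(\gamma)<\infty.\end{gathered}\tag{6}$$

The Zariski closure $\Gamma$ of $\gamma$ is a curve and an irreducible component of $\{f_x=f_y=0\}$. Thus $\deg\Gamma\le9$. Linear changes of $(x,y)$ preserve these properties.

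It remains to bound $m$, and we assume $m\ge17$ throughout. Since $\nabla f(\gamma)$ has order $m-1$, the $z$-axis lies in the kernel of the Hessian of $f$ at $0$. The *rank* of this Hessian is therefore at most two. In rank two, the splitting lemma shows that the origin is an isolated critical point of type $A_{m-1}$.

### 4.2. Isolated Critical Points

Suppose that the origin is an isolated complex critical point, of any rank. We show that $m\le20$, using three standard facts (Milnor, 1968; Durfee, 1979; Barth et al., 2004).

1. There is a small ball about $0$ in which the nonsingular zero sets of all sufficiently small holomorphic perturbations of $f$ are diffeomorphic, as oriented manifolds, to the Milnor fiber of $f$.
2. The Milnor fiber of $A_{m-1}$ has a negative definite intersection form of rank $m-1$.
3. A nonsingular quartic in $\mathbb P^3$ has an intersection form of signature $(3,19)$.

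Consider
$$f_\tau=f+\tau\big[(x-x(z))^2+(y-y(z))^2\big].$$
For small $\tau\ne0$ its Hessian in $(x,y)$ is nonsingular, and its derivatives in $x$ and $y$ vanish on $\gamma$. By the splitting lemma, $f_\tau$ has an $A_{m-1}$ point at $0$. Applying the first fact to $f_\tau-\varepsilon$, we see that the Milnor fiber of $f$ contains that of $A_{m-1}$.

We can also perturb $f$ to a quartic whose projective zero set is nonsingular. Hence the Milnor fiber of $f$ embeds in such a surface. Both embeddings preserve intersection numbers, so $m-1\le19$.

### 4.3. Rank Zero

We show that $m\le18$. With $X=x/z$ and $Y=y/z$, write
$$f=z^3\big(A(X,Y)+zB(X,Y)\big),\qquad \deg A\le3,\quad\deg B\le4.$$
Along $\gamma$ we have $\nabla A+s\nabla B=0$. The function $\varphi(s)=A+sB$ has order $m-3$ and satisfies $\varphi'=B$. Hence $B$ has order $m-4$, and $A=\varphi-s\varphi'$ has order $m-3$.

In particular $\nabla B\ne0$ for small $s\ne0$. Thus $(X(s),Y(s))$ determines $s$. This plane arc lies in the zero set of $J=A_XB_Y-A_YB_X$, which has degree at most five.

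If $J$ vanished identically, we could solve $\nabla A+z\nabla B=0$ for $z$ at all nearby points $(X,Y)$. Then $\{f_x=f_y=0\}$ would contain a surface through $\gamma(s)$, which it does not. So $J\not\equiv0$. For general small $\varepsilon$, the system $J=0$, $A=\varepsilon$ has at least $m-3$ isolated solutions, whence $m-3\le15$.

### 4.4. Rank One

Here we may assume $f=x^2+f_3+f_4$, with forms $f_j$ of degree $j$.

*The Case $f_3(0,y,z)\not\equiv0$.* In view of Section 4.2, let the critical point be non-isolated. We show that $m\le19$.

The splitting lemma gives $f=\xi^2+g(y,z)$, where $g$ has order three and leading form $f_3(0,y,z)$. As $g$ has a repeated factor, $g=\eta^2g_1$ with $\eta$ and $g_1$ of order one. Along $\gamma$ we have $\xi=0$, $g_y=0$ and $\operatorname{ord}g>3$. So $y^2$ divides the leading form of $g$, and the linear part of $\eta$ is a multiple of $y$. We use $(\xi,\eta,z)$ as coordinates.

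Along $\gamma$, the function $\eta$ is nonzero and $O(s^2)$, and
$$2g_1+\eta\,\partial_\eta g_1=0 .$$
This forces $\partial_zg_1(0)=0$, and hence $e:=\partial_\eta g_1(0)\ne0$. With $\psi(z)=g_1(0,z)$, the equation becomes $2\psi(s)+\eta\,(3e+O(s))=0$. Thus $\psi$, $\eta$ and $g_1$ have the same order $\nu$ along $\gamma$, and $m=3\nu$.

The arc $\xi=\eta=0$ consists of singular points of the surface $f=0$. Along it, the Hessian of $f$ in the two normal directions has a determinant of order $\nu$. Its Zariski closure $\Sigma$ is therefore a second curve component of $\{f_x=f_y=0\}$. There are three possibilities.

If $\deg\Sigma\ge3$, then $\deg\Gamma\le6$, and $m-1=\operatorname{ord}f_z(\gamma)\le18$.

If $\Sigma$ is a line $P_1=P_2=0$, then
$$f=c_{11}P_1^2+2c_{12}P_1P_2+c_{22}P_2^2\tag{7}$$
with $\deg c_{ij}\le2$. The determinant $c_{11}c_{22}-c_{12}^2$ has degree at most four. Hence $\nu\le4$ and $m\le12$.

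If $\Sigma$ is a conic, let $P_1$ be linear and $P_2$ quadratic. On the plane $P_1=0$, the polynomial $f$ is a constant multiple of $P_2^2$. The remainder is $P_1$ times a cubic which vanishes on $\Sigma$. So (7) holds with $c_{11},c_{12},c_{22}$ of degrees at most $2,1,0$. The determinant has degree at most two, and again $\nu\le4$.

*The Case $f_3(0,y,z)\equiv0$.* We show that $m\ge17$ is impossible, whether or not the critical point is isolated. Completing the square gives
$$f=u^2+b,\qquad u=x+q,$$
with a quadratic form $q$ and a quartic form $b$. Euler's identity yields
$$4f-xf_x-yf_y-zf_z=2ux .$$
Along $\gamma$ the left side has order $m$. So $\nu:=\operatorname{ord}x(s)$ is finite, and $\operatorname{ord}u=m-\nu$.

We have $\nu\le8$. This is clear if $\deg\Gamma\le8$. If $\deg\Gamma=9$, then $\Gamma$ is the whole set $\{f_x=f_y=0\}$, and the local algebra $\mathbb C\{x,y,z\}/(x,f_x,f_y)$ has dimension at most nine. Restriction to $\gamma$ maps it onto $\mathbb C\{s\}/(s^\nu)$. The kernel contains $y-y(z)$, which is nonzero because $f_x$ and $f_y$ have no linear terms in $y$ or $z$. Hence $\nu\le8$ here as well.

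It follows that $\operatorname{ord}u>m/2>\nu$. Therefore $\operatorname{ord}b=m$, and $x=-q_0\,(1+O(s))$, where $q_0=q(0,y,z)$. Set $X=x/z$, $Y=y/z$ and $B(X,Y)=b(X,Y,1)$. The equations $f_x=f_y=0$ read

$$s^3B_X=-2uu_x,\qquad s^3B_Y=-2uu_y .\tag{8}$$

Since $u_x=1+O(s)$ and $u_y=O(s)$, we obtain

$$\operatorname{ord}B=m-4,\qquad\operatorname{ord}\nabla B=\operatorname{ord}B_X=m-\nu-3.\tag{9}$$

If $\nu=2$, then (5) gives $m\le14$, a contradiction.

Let $\nu\ge3$. Then $q_0=\beta yz+\beta'y^2$. Put $\kappa=\operatorname{ord}X=\nu-1$ and $\lambda=\operatorname{ord}Y\ge1$. Let $j=1$ if $\beta\ne0$, and $j=2$ otherwise. Comparing the orders of $x$ and $q_0$ gives $\kappa=j\lambda+1$. So $\kappa>\lambda$, and the two are coprime. Moreover $yu_y=jq_0(1+O(s))$, and (8) yields

$$\operatorname{ord}(XB_X)=\operatorname{ord}(YB_Y)=m-4,\qquad\frac{YB_Y}{XB_X}\to-j\quad(s\to0).\tag{10}$$

Give $X$ and $Y$ the weights $\kappa$ and $\lambda$. The part of $B$ of lowest weight factors as
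$$B_0=c\,X^iY^l\prod_{n=1}^r(X^\lambda-c_nY^\kappa),\qquad c,c_n\ne0,\qquad i+l+r\kappa\le4 .$$
If $r=0$, then $XB_X/B\to i$ and $YB_Y/B\to l$, which contradicts (10). Hence $r\ge1$ and $\kappa\le4$. The weight of $B_0$ is at most
$$\kappa(i+l+r\lambda)\le3\kappa\le12<m-4 .$$

By (10), both partial derivatives of $B_0$ must vanish at the pair of leading coefficients of $X(s),Y(s)$. By weighted homogeneity, so does $B_0$. Off the coordinate axes, distinct binomial factors define disjoint nonsingular curves. Thus a factor is repeated, and this leaves only
$$\kappa=2,\qquad\lambda=1,\qquad\nu=3,\qquad B_0=c\,(X-c_1Y^2)^2.$$

The splitting lemma now gives $B=\xi^2+h(Y)$. By (9), $\xi$ has order $m-6$ along our arc. Since $2(m-6)>m-4$, the function $h$ has order $m-4$. Applying (5) along $\xi=0$ gives $m\le14$, again a contradiction.

All cases with $m>20$ are now excluded, so $\mathrm L(20)$ holds.

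### 4.5. Sums of Squares

Let $f=\sum P_j^2$, with real polynomials $P_j$ of degree at most two and $P_j(0)=0$. Suppose that an arc (6) with $m\ge17$ exists. The rank of the Hessian equals the rank of the linear parts of the $P_j$.

In rank zero, $f$ is homogeneous of degree four, and Euler's identity gives $m=4$. In rank one, all linear parts are multiples of $x$. Then $x$ divides $f_3$, which is the case just excluded.

In rank two, $f$ is of type $A_{m-1}$. After renumbering, there are real analytic coordinates $(P_1,P_2,\zeta)$. Let $r$ be the least order of a $P_j$ along $P_1=P_2=0$. It is finite, since the critical point is isolated. Being an intersection multiplicity of three quadrics, it is at most eight. On real points we have $f\asymp P_1^2+P_2^2+\zeta^{2r}$. Hence $f$ is of type $A_{2r-1}$, and $m=2r\le16$.

We have obtained the following result. Its sharpness will be shown in Sections 6.2 and 6.3.

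**Proposition 2.** *Every real or complex polynomial of degree at most four in three variables satisfies $|f|^{19/20}\le C\|\nabla f\|$ near each of its zeros. If it is a sum of squares of real polynomials, it satisfies $|f|^{15/16}\le C\|\nabla f\|$ near each real zero. Neither exponent can be lowered.*

## 5. ICP Has a Universal Rate on Polyhedral Models

Consider any run. Set $M=16$ if $F_\infty=0$, and $M=20$ otherwise.

*Reduction to Quartics.* Each closest point $\mathbf y_i$ lies in the relative interior of a face of one of the convex pieces of $\Phi$. Hence it is the orthogonal projection of $\alpha_k(\mathbf x_i)$ onto the affine hull $\Pi_i$ of that face. The function $Q(\alpha)=\sum_id^2(\alpha(\mathbf x_i),\Pi_i)$ satisfies

$$Q(\alpha_k)=F_k,\qquad\nabla Q(\alpha_k)=\nabla G_k(\alpha_k).\tag{11}$$

Only finitely many functions $Q$ occur.

Write $Q=\|D\mathbf t+\mathbf r(R)\|^2$, with a constant matrix $D$ and an affine map $\mathbf r$. Split $\mathbf r$ into its components in and orthogonal to the range of $D$. After a shift of $\mathbf t$ which depends affinely on $R$, we have
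$$Q=\|D\mathbf t'\|^2+g(R),$$
where $g$ is a sum of squares of affine functions.

We claim that $Q$ has property $\mathrm L(M)$ at every point $(R_0,\mathbf t_0')$ with $Q=F_\infty$. If $D\mathbf t_0'\ne0$, the gradient does not vanish there. Otherwise $g(R_0)=F_\infty$, and by (1),
$$f(\mathbf v)=(1+\|\mathbf v\|^2)^2\,\big(g(R_0R(\mathbf v))-F_\infty\big)$$
is a polynomial of degree at most four. It is a sum of squares if $F_\infty=0$. Proposition 2 gives $\mathrm L(M)$ for $f$, and hence for $g$. Together with $\|D\mathbf t'\|^2\le C\|\nabla_{\mathbf t'}Q\|^2$, this proves the claim.

*Decay of the Objective Function.* The iterates stay in a compact set, and the second derivatives of the $G_k$ are uniformly bounded. Minimizing $G_k$ gains at least as much as a short gradient step, so

$$F_k-F_{k+1}\ge c\,\|\nabla G_k(\alpha_k)\|^2 .\tag{12}$$

Let $e_k=F_k-F_\infty$. By (11), (12), the claim and compactness,
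$$e_k-e_{k+1}\ge c\,e_k^{2-2/M}$$
for large $k$. As long as $e_k$ is positive, $e_k^{-(1-2/M)}$ therefore grows by at least a fixed amount in each step. This gives $e_k=O(k^{-M/(M-2)})$.

*Decay of the Position Error.* Let the run be regular, with eigenvalue gap at least $\delta$. Let $\vartheta$ be the angle between the quaternions of $R_k$ and $R_{k+1}$. By (3),
$$F_k-F_{k+1}\ge N\|\mathbf t_k-\mathbf t_{k+1}\|^2+2\delta\sin^2\vartheta\ge c\,\|\alpha_{k+1}-\alpha_k\|^2 ,$$
because $R_k-R_{k+1}$ has squared Frobenius norm $8\sin^2\vartheta$. The Cauchy–Schwarz inequality gives
$$\sum_{j=k}^{2k-1}\|\alpha_{j+1}-\alpha_j\|\le C\sqrt{k\,e_k}=O(k^{-1/(M-2)}).$$
Adding these estimates for $k,2k,4k,\dots$ completes the proof of the upper bounds.

**Proposition 3.** *For a polyhedral model and non-collinear data, every run of ICP satisfies $F_k-F_\infty=O(k^{-10/9})$. Every regular run converges to a position $\alpha^*$, with*
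$$\|\alpha_k-\alpha^*\|=O(k^{-1/18}).$$
*Every run with $F_\infty=0$ converges, with $F_k=O(k^{-8/7})$ and*
$$\|\alpha_k-\alpha^*\|=O(k^{-1/14}).$$

## 6. The Rates Are Attained

### 6.1. ICP near a Minimum of Order $m$

Our examples will have the following properties at $\alpha^*=\mathrm{id}$.

(a) For $\alpha$ near $\alpha^*$, each $\alpha(\mathbf x_i)$ has a unique closest point, which is its projection onto a fixed plane.

(b) At $\alpha^*$, the closest points have barycenter $0$, and $W=\sum_i\mathbf y_i\mathbf x_i^T$ is symmetric and positive definite.

(c) $F$ has a minimum of order $m$ at $\alpha^*$.

By (b), the alignment function $G$ belonging to $\alpha^*$ satisfies

$$G(R,\mathbf t)-G(\alpha^*)=N\|\mathbf t\|^2+\operatorname{tr}\big((I-R)W(I-R)^T\big).\tag{13}$$

So $\alpha^*$ is its unique minimizer and is nondegenerate. With (a), it follows that one ICP step is an analytic map $T$ near $\alpha^*$, which fixes $\alpha^*$.

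Choose coordinates $(\xi,\zeta)\in\mathbb R^5\times\mathbb R$ with $F-F(\alpha^*)=\|\xi\|^2+\zeta^m$. Small sublevel sets in this chart are invariant under $T$. By (12), runs in them converge to the only critical point, $\alpha^*$.

We have $\nabla G_k(\alpha_k)=\nabla F(\alpha_k)$ and $\nabla G_k(\alpha_{k+1})=0$. Hence
$$T(\alpha)=\alpha-S(\alpha)^{-1}\nabla F(\alpha),$$
where $S(\alpha)$ is the mean Hessian of the alignment function along the step. The matrix $S(0)$ is positive definite, and $G\ge F$ implies $S(0)\ge\operatorname{diag}(2I,0)$. The upper left $5\times5$ block $P$ of $S(0)^{-1}$ therefore satisfies $0<P\le I/2$. Thus $\Lambda=I-2P$ has norm less than one, and near the origin
$$\|\xi_+\|\le\lambda\|\xi\|+C|\zeta|^{m-1},\qquad|\zeta_+-\zeta|\le C(\|\xi\|+|\zeta|^{m-1}),$$
with $0<\lambda<1$.

Fix $K$ with $\lambda':=\lambda+C/K<1$, and consider the region $V=\{\|\xi\|<K|\zeta|^{m-1}\}$. In $V$ we have
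$$\|\xi_+\|\le\lambda'K|\zeta|^{m-1},\qquad\zeta_+=\zeta\,(1+O(\zeta^{m-2})).$$
Near the origin, $V$ is therefore invariant, and $|\zeta|^{2-m}$ grows by a bounded amount in each step. A run which enters $V$ satisfies $|\zeta_k|\ge c\,k^{-1/(m-2)}$ for large $k$.

A run which never enters $V$ satisfies $\|\xi_+\|\le\lambda'\|\xi\|$. It converges like $O(\mu^k)$, where $\mu=(\lambda')^{1/(m-1)}<1$. We show by the usual cone argument that such runs are exceptional.

The matrix $DT(0)$ is block triangular, with diagonal blocks $\Lambda$ and $1$. Adding a linear function of $\xi$ to $\zeta$ makes it $\operatorname{diag}(\Lambda,1)$. Take two distinct points whose difference satisfies $|\Delta\zeta|\ge\|\Delta\xi\|$ in these coordinates. In a sufficiently small neighborhood, this inequality persists under $T$, and $|\Delta\zeta_+|\ge\frac{1+\mu}2|\Delta\zeta|$. The two runs cannot both converge like $O(\mu^k)$. So the exceptional initial positions lie on a Lipschitz graph over $\xi$, which has measure zero.

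**Proposition 4.** *Under (a)–(c), the run from almost every initial position near $\alpha^*$ converges to $\alpha^*$. For some $c>0$ and all large $k$, it satisfies*
$$\|\alpha_k-\alpha^*\|\ge c\,k^{-1/(m-2)},\qquad F_k-F(\alpha^*)\ge c\,k^{-m/(m-2)}.$$

### 6.2. Six Points on a Parallelepiped

Six point-plane constraints on a rigid body have, in general, eight complex solutions (see Wampler, 2006). We make all eight coincide. The pattern is the familiar chain $x\sim z^2$, $y\sim x^2$, $y^2=0$ (cf. Kollár, 1999). Let

$$\begin{aligned}\mathbf n_1&=(2,4,1),&\mathbf n_2&=(6,2,4),&\mathbf n_3&=(7,1,10),\\ \mathbf u_1&=(2,4,-1),&\mathbf u_2&=(6,2,-4),&\mathbf u_3&=(7,1,-10).\end{aligned}$$

Both triples are linearly independent. The data points are $\pm\mathbf u_j$, and $\Phi$ is the boundary of the parallelepiped

$$|\mathbf n_1\cdot\mathbf p|\le19,\qquad|\mathbf n_2\cdot\mathbf p|\le24,\qquad|\mathbf n_3\cdot\mathbf p|\le50.\tag{14}$$

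The matrix
$$(\mathbf n_i\cdot\mathbf u_j)=\begin{pmatrix}19&16&8\\16&24&4\\8&4&-50\end{pmatrix}$$
shows that each face contains one data point in its interior. Hence (a) and (b) hold. Near the identity,
$$F=\sum_{j=1}^3\frac2{\|\mathbf n_j\|^2}\Big[\big(\mathbf n_j\cdot(R-I)\mathbf u_j\big)^2+(\mathbf n_j\cdot\mathbf t)^2\Big].$$

With $\mathbf v=(x,y,z)$, Eq. (1) gives $\mathbf n_j\cdot(R-I)\mathbf u_j=2P_j/(1+\|\mathbf v\|^2)$, where
$$\begin{aligned}P_1&=8x-4y-15x^2+16xy-3y^2-20z^2,\\P_2&=16x-48y+12x^2+24xy-20y^2-40z^2,\\P_3&=20x-140y+99x^2+14xy+51y^2-50z^2.\end{aligned}$$
These polynomials satisfy
$$P_1-\tfrac12P_2=20y-21x^2+4xy+7y^2,\qquad4P_1-\tfrac{13}4P_2+P_3=104\,y^2 .$$

The functions $P_1,P_2,z$ are local coordinates. On the curve $P_1=P_2=0$ we find $x=\frac52z^2+O(z^4)$ and $y=\frac{105}{16}z^4+O(z^6)$. So $P_3$ has order eight there, and
$$F\asymp\|\mathbf t\|^2+P_1^2+P_2^2+z^{16}.$$
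This is (c) with $m=16$. The polynomial $\sum P_j^2$ also shows that the exponent $15/16$ in Proposition 2 is optimal. Propositions 3 and 4 now give:

**Proposition 5.** *The six points $\pm\mathbf u_j$ fit exactly onto the boundary of (14). For almost every initial position near the identity, ICP satisfies $\|\alpha_k-\mathrm{id}\|\asymp k^{-1/14}$ and $F_k\asymp k^{-8/7}$.*

### 6.3. A Nonnegative Quartic with a Minimum of Order Twenty

With $\rho=x^2+y^2$, the quartic of Kato and Naruki (1982) is

$$\begin{aligned}\mathcal K={}&16\rho w^2+(32xz^2-16y^3)w+16z^4-32yz^3+8(2x^2-2xy+5y^2)z^2\\&+8(2x^3-5x^2y-6xy^2-7y^3)z\\&+20x^4+44x^3y+65x^2y^2+40xy^3+41y^4 .\end{aligned}$$

We need its real geometry, which we verify directly. Put
$$\begin{aligned}C_0&=4\rho w+4xz^2-2y^3,\\C_1&=4yz^2-4\rho z-2x^3+x^2y-4xy^2+y^3,\\C_2&=4y(x+y)z-2\rho(2x+3y).\end{aligned}$$
Expansion shows that

$$\rho\,\mathcal K=C_0^2+C_1^2+C_2^2,\qquad4y^5=(x+y)^2C_1-\big((x+y)z+\tfrac12\rho\big)C_2 .\tag{15}$$

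The first identity says that the discriminant with respect to $w$ splits into conjugate cubics. The same structure appears for nonnegative quartics with ten zeros in Blekherman et al. (2012).

By (15), $\mathcal K\ge0$. At a real zero with $\rho\ne0$ we would have $C_1=C_2=0$. This gives $y=0$ and then $C_2=-4x^3=0$, a contradiction. For $\rho=0$ we have $\mathcal K=16z^4$. So the real zeros are just the multiples of $\mathbf e=(1,0,0,0)$.

Set $w=1$, $x=z^2X$ and $y=z^3Y$. The equations $C_0=C_1=0$ become
$$X^2+X+O(z)=0,\qquad Y-X^2+O(z)=0 .$$
The implicit function theorem gives a solution with $X(0)=-1$ and $Y(0)=1$. Along it, the second identity in (15) yields $C_2=4z^{12}+\cdots$, and the first yields $\mathcal K=16z^{20}+\cdots$.

In the splitting $\mathcal K(1,x,y,z)=\xi_1^2+\xi_2^2+h(z)$, the function $h$ is therefore positive for small $z\ne0$ and has order at least 20. By $\mathrm L(20)$ its order is at most 20. Thus $\mathcal K(1,x,y,z)$ has a minimum of order 20, which completes the proof of Proposition 2.

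We need one more property. On the two-dimensional subspace $y=0$, $w=x+z$, one has
$$\mathcal K=\big((2z+x)^2+5x^2\big)^2.$$
Choose a basis $\mathbf a,\mathbf b$ of this subspace with $\mathcal K(x\mathbf a+y\mathbf b)=\rho^2$, and let $\mathbf c=(0,0,1,0)$. Then $\mathbf e,\mathbf a,\mathbf b,\mathbf c$ is a basis of $\mathbb R^4$. Define

$$\mathcal K_\varepsilon(w,x,y,z)=\mathcal K(\varepsilon w\,\mathbf e+x\mathbf a+y\mathbf b+\varepsilon z\,\mathbf c).\tag{16}$$

We view $\mathcal K_\varepsilon$ as a function on $SO(3)$ through unit quaternions. For every $\varepsilon>0$ it is nonnegative, vanishes only at the identity, and has a minimum of order 20 there. As $\varepsilon\to0$, it tends to $\rho^2=(1-R_{33})^2/4$.

### 6.4. Realization as a Small Residual Problem

The instance has two parts. An adjustable part produces any small quartic in the quaternion. An anchor produces $\rho^2$ and excludes competing positions. Each data point has its own small triangle, and $\Phi$ is the union of these triangles.

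*The Adjustable Part.* Choose unit vectors $\mathbf n_1,\dots,\mathbf n_6$ such that the matrices $\mathbf n_j\mathbf n_j^T$ span the symmetric $3\times3$ matrices. For each $j$, take orthogonal vectors $\mathbf u_{j1},\mathbf u_{j2},\mathbf u_{j3}$ of length $r_j=3^{-j}$ with $\mathbf n_j\cdot\mathbf u_{jl}=r_j/\sqrt3$. The data points are the 36 points $\pm\mathbf u_{jl}$. The triangle of such a point lies in the plane $\mathbf n_j\cdot\mathbf p=0$ and contains the foot point in its interior.

Each point has distance $r_j/\sqrt3$ from its own foot point. The other five foot points in that plane are farther away. Those with another index $j'$ have norm $\sqrt{2/3}\,r_{j'}$, and so they are more than $0.7r_j$ away. We fix the triangles so small that each point is strictly closest to its own triangle, and that all lie in the open ball of radius $1/2$.

Now allow the vectors $\mathbf u_{jl}$ to vary, and translate the triangles of $\pm\mathbf u_{jl}$ by $\pm h_{jl}\mathbf n_j$. Denote all these parameters by $p$, and their initial value by $p_0$. The squared distances to the planes of the triangles add up to
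$$2g_p(R)+6\sum_j(\mathbf n_j\cdot\mathbf t)^2,\qquad g_p(R)=\sum_{j,l}(\mathbf n_j\cdot R\mathbf u_{jl}-h_{jl})^2 .$$
By orthogonality, $g_{p_0}=\sum r_j^2$ is constant.

Let $\mathcal Q$ be the space of functions on $SO(3)$ of degree at most two in the matrix entries. It contains all quartic forms in $\mathbf q$. We claim that $p\mapsto g_p\in\mathcal Q$ has surjective derivative at $p_0$.

Varying the $h_{jl}$ gives all linear functions of $R$. Varying the $\mathbf u_{jl}$ gives all functions $(R\mathbf u)^T\mathbf n_j\mathbf n_j^T(R\mathbf u')$, and hence $(R\mathbf u)^TS(R\mathbf u')$ for every symmetric $S$. This includes the constants. For skew symmetric $S$ the same expression is linear in $R$, because $R\mathbf u\times R\mathbf u'=R(\mathbf u\times\mathbf u')$. This proves the claim. Consequently, every neighborhood of $p_0$ is mapped onto a neighborhood of the constant $g_{p_0}$.

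*The Anchor.* Let $\mathbf p_1,\dots,\mathbf p_6\in\mathbb R^2$ be the list
$$(-1,2),\quad(-1,-1),\ (-1,-1),\quad(1,0),\ (1,0),\ (1,0).$$
It satisfies $\sum\mathbf p_l=0$ and $\sum\mathbf p_l\mathbf p_l^T=6I$. Its three distinct points form a triangle with the unequal sides $3,\sqrt8,\sqrt5$. For small $\eta>0$, put
$$\mathbf a_l=(\eta\mathbf p_l,1),\qquad\mathbf b_l=(\eta\mathbf p_l,1-\eta^2).$$
The anchor data are the twelve points $\pm\mathbf a_l$, counted with multiplicity. Their six triangles are horizontal and contain the points $\pm\mathbf b_l$ in their interiors. Using $R_{31}^2+R_{32}^2=1-R_{33}^2$, we find that the squared distances to the planes add up to

$$12\big[(1-\eta^2)(1-R_{33})^2+t_3^2+\eta^4\big].\tag{17}$$

Let $\Psi$ be the union of the closed ball of radius $1/2$ and the points $\pm\mathbf b_l$. Let $A(\alpha)$ be the sum of the squared distances of the twelve displaced anchor points to $\Psi$. We show that for small $\eta$ the identity is the unique minimizer of $A$.

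Suppose $A(\alpha)\le A(\mathrm{id})=12\eta^4$. Then every displaced anchor point is within $4\eta^2$ of $\Psi$. Upper and lower anchor points are at least distance two apart. Hence none lands near the ball, and the two triples land near opposite triples of $\Psi$. The unequal side lengths force the labels to be preserved. Thus
$$\alpha(\pm\mathbf a_l)=\pm\sigma\mathbf b_l+O(\eta^2)$$
with a common sign $\sigma$. This implies $R=\sigma I+O(\eta)$, and $\det R=1$ gives $\sigma=1$. So $A(\alpha)$ equals the alignment function for the pairs $(\pm\mathbf a_l,\pm\mathbf b_l)$. Its matrix is $W=12\operatorname{diag}(\eta^2,\eta^2,1-\eta^2)$, and (13) gives $\alpha=\mathrm{id}$.

*Combining the Two Parts.* Fix such an $\eta$. We make the remaining choices in the following order.

1. Choose an open neighborhood $U$ of the identity in which every data point is strictly closest to its own triangle. This is possible uniformly for $p$ near $p_0$ and for all sufficiently small anchor triangles.

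2. As $A$ is continuous and proper, there is $\delta>0$ with $A\ge12\eta^4+2\delta$ outside $U$. Choose the anchor triangles so small that, outside $U$, the anchor contributes at least $12\eta^4+\delta$ to $F$.

3. Repeat the anchor data $L$ times. Choose $L$ so that $L\delta$ exceeds the contribution of the adjustable part at the identity, for all $p$ near $p_0$. Then $F>F(\mathrm{id})$ outside $U$.

4. Put $\omega=48L(1-\eta^2)$. By (16) and the surjectivity claim, for small $\varepsilon>0$ there is a parameter $p$, as close to $p_0$ as we wish, with
$$2g_p=2g_{p_0}+\omega(\mathcal K_\varepsilon-\rho^2).$$

By (17), the sum of all squared distances to the assigned planes is now
$$Q=\text{const}+\omega\,\mathcal K_\varepsilon(\mathbf q)+12L\,t_3^2+6\sum_j(\mathbf n_j\cdot\mathbf t)^2 .$$
The identity is the unique minimizer of $Q$, and this minimum has order 20. On $U$ we have $F\ge Q$, since a triangle is at least as far away as its plane. Near the identity the foot points are interior, so (a) holds and $F=Q$. Hence the identity is the unique global minimizer of $F$, and (c) holds with $m=20$.

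For (b), the barycenters vanish by central symmetry. The matrix $W$ is symmetric, because the identity is a critical point of $F$ and hence of $G$. It is positive definite for $p$ near $p_0$, since at $p_0$ it equals
$$2\sum_jr_j^2(I-\mathbf n_j\mathbf n_j^T)+12L\operatorname{diag}(\eta^2,\eta^2,1-\eta^2).$$

Finally, the data have diameter between two and three. The mean squared residual is $(12L\eta^4+O(1))/(12L+36)$, which is arbitrarily small for small $\eta$ and large $L$. Propositions 1, 3 and 4 give our second lower bound.

**Proposition 6.** *For every $\tau>0$ there are a model of 42 triangles and a finite sequence of data points, of diameter between two and three, with the following properties. The function $F$ has a unique global minimizer $\alpha^*$, whose root mean square residual is less than $\tau$. For almost every initial position near $\alpha^*$, the run of ICP is regular and satisfies*
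$$\|\alpha_k-\alpha^*\|\asymp k^{-1/18},\qquad F_k-F(\alpha^*)\asymp k^{-10/9}.$$

*Remark 7.* Repeated data points can be avoided. Take $L$ divisible by six, and replace each group of six coincident points by the vertices of a tiny regular octahedron centered there, using distinct radii. This adds a constant to $Q$ and preserves the strict inequalities in the construction.

## 7. Conclusion and Future Research

For polyhedral models, we have determined the worst that can happen when the linear convergence described by Pottmann et al. (2006) breaks down. With zero residual, the slowest position rate is $k^{-1/14}$. It reflects the eight intersection points of three quadrics. For finite data it occurs even on a convex body which is not invariant under any nontrivial uniform motion.

For regular runs with positive residual, the slowest rate is $k^{-1/18}$. It reflects the nineteen negative directions in the intersection form of a quartic surface. Assuming a small root mean square residual does not improve this exponent.

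The model in Proposition 6 consists of separate triangles, and we do not know whether the rate $k^{-1/18}$ occurs on a convex polyhedron. The exact worst case rates for curved patches and for the simultaneous registration of several views also remain open.

## References

Arthur, D. and Vassilvitskii, S. 2009. Worst-case and smoothed analysis of the ICP algorithm, with an application to the k-means method. SIAM J. Comput., 39:766–782.

Attouch, H. and Bolte, J. 2009. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. Math. Program., 116:5–16.

Barth, W., Hulek, K., Peters, C., and Van de Ven, A. 2004. *Compact Complex Surfaces*, 2nd ed. Springer.

Besl, P.J. and McKay, N.D. 1992. A method for registration of 3D shapes. IEEE Trans. Pattern Anal. Mach. Intell., 14:239–256.

Blekherman, G., Hauenstein, J., Ottem, J.C., Ranestad, K., and Sturmfels, B. 2012. Algebraic boundaries of Hilbert's SOS cones. Compositio Math., 148:1717–1735.

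Chen, Y., Pan, S., and Qi, A. 2026. Explicit KL exponents for PLQ functions on the sphere. arXiv:2611.32392.

D'Acunto, D. and Kurdyka, K. 2005. Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials. Ann. Polon. Math., 87:51–61.

Durfee, A.H. 1979. Fifteen characterizations of rational double points and simple critical points. Enseign. Math., 25:131–163.

Ezra, E., Sharir, M., and Efrat, A. 2008. On the performance of the ICP algorithm. Comput. Geom., 41:77–93.

Fulton, W. 1998. *Intersection Theory*, 2nd ed. Springer.

Gao, B., Liu, X., Chen, X., and Yuan, Y. 2016. On the Łojasiewicz exponent of the quadratic sphere constrained optimization problem. arXiv:1611.08781.

Gelfand, N., Ikemoto, L., Rusinkiewicz, S., and Levoy, M. 2003. Geometrically stable sampling for the ICP algorithm. Proc. Intl. Conf. on 3D Digital Imaging and Modeling.

Gwoździewicz, J. 1999. The Łojasiewicz exponent of an analytic function at an isolated zero. Comment. Math. Helv., 74:364–375.

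Horn, B.K.P. 1987. Closed-form solution of absolute orientation using unit quaternions. J. Opt. Soc. Amer. A, 4:629–642.

Kato, M. and Naruki, I. 1982. Depth of rational double points on quartic surfaces. Proc. Japan Acad. Ser. A, 58:72–75.

Kollár, J. 1999. An effective Łojasiewicz inequality for real polynomials. Period. Math. Hungar., 38:213–221.

Lejeune-Jalabert, M. and Teissier, B. 2008. Clôture intégrale des idéaux et équisingularité. Ann. Fac. Sci. Toulouse Math., 17:781–859.

Milnor, J. 1968. *Singular Points of Complex Hypersurfaces*. Princeton University Press.

Noll, D. and Rondepierre, A. 2016. On local convergence of the method of alternating projections. Found. Comput. Math., 16:425–455.

Ochiai, H., Sekiguchi, Y., and Waki, H. 2021. Exact convergence rates of alternating projections for nontransversal intersections. arXiv:2108.06026.

Pottmann, H., Huang, Q.-X., Yang, Y.-L., and Hu, S.-M. 2006. Geometry and convergence analysis of algorithms for registration of 3D shapes. Int. J. Computer Vision, 67:277–296.

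Teissier, B. 1977. Variétés polaires I. Invariants polaires des singularités d'hypersurfaces. Invent. Math., 40:267–292.

Wampler, C.W. 2006. On a rigid body subject to point-plane constraints. J. Mech. Design, 128:151–158.

Zhang, J., Yao, Y., and Deng, B. 2022. Fast and robust iterative closest point. IEEE Trans. Pattern Anal. Mach. Intell., 44. arXiv:2007.07627.
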